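# Leakage and the Limits of Double Robustness for Conditional Linear Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far double robustness extends from conditional treatment effects to general conditional linear functionals. Fisher and Fisher (2023) state an error bound for this class in which a smooth Riesz representer compensates for a rough outcome regression. We show that the bound is false in this generality, and that no other estimator satisfies it uniformly. The obstruction is *leakage*, the dependence of the estimand in one subgroup on the regression in other subgroups. Leakage is zero for treatment effects and conditional covariances. For any mean-square continuous functional whose linear part does not involve the outcome, it determines the first order bias of the best pseudo-outcome to within a factor of two.

We then find the worst-case minimax cost of leakage $\ell$ in Hölder models with a covariate density bounded above and below. Let the regression be $s_\gamma$-smooth in dimension $d_X$, let $\varepsilon_n$ be the oracle rate, and put $\Lambda=\max(1,\ell n^{-s_\gamma/d_X}/\varepsilon_n)$. If the representer is sufficiently smooth or $\ell$ is not too small, the minimax rate is $\varepsilon_n\Lambda\exp\{-\Theta(\sqrt{\log\Lambda})\}$. For a known design we obtain the rate up to constants. In both cases the oracle rate is attainable for all functionals exactly when $\Lambda$ stays bounded.

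## 1 Introduction

Conditional effects describe how the consequences of a decision vary across individuals. They are often estimated by forming a doubly robust *pseudo-outcome* for each subject and regressing it on the traits of interest (e.g., Kennedy, 2023). The appeal of this approach is that errors in the two nuisance functions enter the bias only through their product.

Formally, let $Z=(X,A,Y)$ contain covariates, exposures and an outcome. Let $C$ be a subvector of $X$, let $J\in\{0,1\}$ be a known function of $A$, and let $\gamma_0(x)=\mathbb E(Y\mid X=x,J=1)$. A *conditional linear functional* is

$$\psi(c)=\mathbb E[m(Z,\gamma_0)\mid C=c],\qquad m(Z,g)=m_0(Z)+m_1(X,A,g),$$

where $m$ is known and $m_1$ is linear in $g$. Its *Riesz representer* $\alpha_0$ satisfies

$$\mathbb E[m_1(X,A,g)]=\mathbb E[J\alpha_0(X)g(X)]\quad\text{for all }g.\tag{1}$$

For unconditional functionals, Newey and Robins (2018) obtained fast remainder rates by estimating $\gamma_0$, estimating $\alpha_0$, and averaging on three separate samples (see also McClean et al., 2024). Fisher and Fisher (2023) carried this *3-way cross-fitting* over to $\psi$. With $k$ basis functions for the nuisances and $r$ for the final regression, their Theorems 1 and 2 bound the error at a random covariate profile by

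$$r^{-s_\psi/d_C}+\sqrt{r/n}+k^{-(s_\alpha+s_\gamma)/d_X}+k^{1/2-s_\gamma/d_X}/\sqrt n.\tag{2}$$

Here $s_\psi,s_\alpha,s_\gamma$ are the smoothness indices of $\psi,\alpha_0,\gamma_0$, and $d_C,d_X$ are the dimensions of $C,X$. If $s_\alpha$ is large, taking $k=r$ in Eq (2) gives the oracle rate $n^{-s_\psi/(2s_\psi+d_C)}$, however rough $\gamma_0$ may be.

Later work on general functionals assumes that Eq (1) holds conditionally on $C$ (Chernozhukov et al., 2024; Chen et al., 2024). Chernozhukov et al. note that this is a stronger requirement. Minimax theory has focused on the conditional average treatment effect (CATE), which meets it. Kennedy et al. (2024) found the pointwise rate under conditions on the design, Liu and Neykov (2026) treated global losses, and Hou and Li (2026) showed that the rate depends on the smoothness of the design.

This paper asks what is possible with Eq (1) alone. We show that the conditional representation is necessary for a pseudo-outcome to be free of first order bias, and we quantify its failure by a single number, the leakage. We then repair Eq (2) by adding a leakage term, and prove a lower bound for that term which applies to every estimator. In our Hölder model, with unrestricted leakage and an unknown design, the worst-case minimax exponent is

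$$\min\left\{\frac{s_\psi}{2s_\psi+d_C},\ \frac{s_\gamma}{d_X}\right\}.$$

It does not involve $s_\alpha$, and revealing $\alpha_0$ to the analyst does not improve it.

Our tools have earlier sources. The averaging argument for Theorem 1 is classical in operator algebras (Johnson and Parrott, 1972; Christensen, 1977). The lower bound combines the random sign perturbations of Robins et al. (2009) and Kennedy et al. (2024) with moment matching (Lepski et al., 1999; Wu and Yang, 2016). Aronow and Lopatto (2026) previously used moment matching over rough designs for variance estimation. Our construction applies these devices while holding $\alpha_0$ exactly constant, by letting each subgroup depend on its own distant part of the covariate space.

### 1.1 Intuition for leakage

A pseudo-outcome regression corrects the estimate at $c$ using residuals from subjects with $C$ near $c$. If $\psi(c)$ depends on $\gamma_0$ elsewhere, these are the wrong residuals.

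For example, let $X$ and $A$ be independent and uniform on $[0,1]$. Take $C=Y=X$, $J=1$ and $m(Z,g)=g(A)$, so that $\gamma_0(x)=x$ and $\alpha_0=1$. Apply Fisher and Fisher's estimator with histogram bases, using $k=\lceil n^{1/10}\rceil$ and $r=2k$ equal bins. Their Assumptions 1–11 hold with $s_\alpha=s_\gamma=0.9$. Their Theorem 1 therefore asserts that the estimator differs from its oracle version by $O_{\mathbb P}(k^{-1.8})$.

This difference is the average, over one half-bin, of

$$\{\hat\gamma(A_i)-A_i\}+\tilde\alpha(X_i)\{X_i-\hat\gamma(X_i)\}.$$

Uniformly over bins, $\hat\gamma$ is the bin midpoint plus $o_{\mathbb P}(1/k)$, and $\tilde\alpha$ is a ratio of counts equal to $1+o_{\mathbb P}(1)$. Since $A_i$ is independent of $X_i$, the first term averages to $o_{\mathbb P}(1/k)$. The second averages to $\pm1/(4k)+o_{\mathbb P}(1/k)$, contradicting the stated bound.

The gap is in their Appendix A.2, where a term with mean zero by Eq (1) is treated as having mean zero given $C$. That step is valid for the three estimands in their Table 1, so this objection concerns only their general statement.

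Sections 2 and 3 below give notation and define leakage. Section 4 describes our estimators, Section 5 lists the assumptions, and Section 6 states the results. Proofs are in the appendices.

## 2 General notation

Let $X\in[0,1]^{d_X}$, and let $C$ consist of its first $d_C\ge1$ coordinates. We observe $3n$ iid copies of $Z$, divided into three splits of size $n$. Estimates are evaluated at an independent copy $\ddot C$ of $C$.

For functions of $x$, write $\langle g,h\rangle=\mathbb E[Jg(X)h(X)]$ and $\|g\|^2=\langle g,g\rangle$. For functions of $c$, write $\|g\|_C^2=\mathbb E[g(C)^2]$. Unmarked integrals are Lebesgue integrals.

Fix $L\ge4$. A function is *$s$-smooth* if it lies in the Hölder ball of order $s>0$ and radius $L$. Piecewise polynomials have a fixed degree exceeding all smoothness indices. The constants in $\lesssim$ and $\asymp$ depend only on $L$, this degree, the dimensions and the smoothness indices. The symbol $\lesssim_{\mathbb P}$ denotes an $O_{\mathbb P}$ bound that is uniform over the model. Finally, put

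$$\beta=s_\gamma/d_X,\qquad\kappa=2+d_C/s_\psi,\qquad\varepsilon_n=n^{-1/\kappa}.$$

## 3 Estimands

### 3.1 Examples

**Example (Treatment effects and covariances).** The conditional mean under treatment has $J=A$ and $m(Z,g)=g(X)$. The conditional covariance has $J=1$ and $m(Z,g)=A\{Y-g(X)\}$. Both evaluate $g$ only at the subject's own covariates.

**Example (Prediction at a second covariate value).** Let $J=1$ and $A=(A_0,S,U)$, where $A_0,S\in[-1,1]$ and $U\in[0,1]^{d_X}$. Define

$$m(Z,g)=A_0+S\,g(U).\tag{3}$$

If $A_0=0$, $S=1$ and $U$ records covariates at a later visit, then $\psi(c)$ is the mean predicted outcome at that visit among subjects with current traits $c$. Yamane et al. (2021) study nested regressions of this kind.

**Example (Dose reassignment).** Let $J=1$ and $X=(C,W)$, where $C$ is a scalar dose and $W$ contains confounders. For a known density $\pi$, define

$$m(Z,g)=\int g(c',W)\pi(c')\,dc'.\tag{4}$$

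Under the usual identification conditions, $\psi(c)$ is the mean outcome that subjects now taking dose $c$ would have if their doses were redrawn from $\pi$.

### 3.2 Leakage

Define the operators

$$Tg=\mathbb E[m_1(X,A,g)\mid C],\qquad T_ag=\mathbb E[Ja(X)g(X)\mid C].$$

For fixed functions $\gamma$ and $a$, the usual pseudo-outcome satisfies

$$\mathbb E\big[m(Z,\gamma)+Ja(X)\{Y-\gamma(X)\}\mid C\big]-\psi=(T-T_a)(\gamma-\gamma_0).\tag{5}$$

When $a=\alpha_0$, Eq (1) ensures only that the right-hand side averages to zero over $C$. We define the *leakage* as

$$\operatorname{leak}(T)=\sup_G\ \sup\big\{\|1_G\,Tg\|_C:\ \|g\|\le1,\ g=0\text{ on }\{C\in G\}\big\},$$

where $G$ ranges over Borel sets. It is the largest change in a subgroup's estimand caused by a unit change in the regression outside that subgroup.

Leakage is zero in the first example. In the second, suppose that given $C$, the first $d_C$ coordinates of $U$ differ from $C$ with probability at most $\epsilon$. Then Cauchy–Schwarz and Assumption 2 below give $\operatorname{leak}(T)\le\sqrt{L\epsilon}$.

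## 4 Proposed estimation procedure

### 4.1 Estimating nuisance functions

Each nuisance $h\in\{\gamma_0,\alpha_0\}$ solves $\langle h,g\rangle=\mathbb E[\nu(Z,g)]$ for all $g$, with $\nu(Z,g)=JYg(X)$ or $\nu(Z,g)=m_1(X,A,g)$ respectively.

Let $q_j$ be a Lebesgue-orthonormal basis of the piecewise polynomials on the dyadic grid of $k_j=2^{jd_X}$ cubes. Start from $\hat h=0$. At each level $j=0,\dots,j_0+M$, perform $p$ updates

$$\hat h\leftarrow\hat h+L^{-1}q_j^\top\,\mathbb P_{\rm batch}\big[\nu(Z,q_j)-Jq_j(X)\hat h(X)\big].\tag{6}$$

Here $\nu$ acts coordinatewise, and each update averages over a fresh batch from that nuisance's split.

Batches have size $\Gamma k_j$ for $j\le j_0$, and size $\lfloor n/(2pM)\rfloor$ afterwards. The integers $p$ and $\Gamma$ are constants chosen in Appendix B. The level $j_0$ is the largest for which $p\Gamma\sum_{j\le j_0}k_j\le n/2$, so $k_{j_0}\asymp n$. The $M\ge0$ additional levels reduce bias at the cost of variance.

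This is a coarse-to-fine iteration of the kind used in multigrid methods (Brandt, 1977). As with higher order influence functions, it replaces an inverse Gram matrix by a polynomial that can be estimated without bias (Robins et al., 2008; Mukherjee et al., 2017).

We say that the *design is known* if the law of $(J,X)$ is given. In that case we can instead use

$$\hat\gamma=q_j^\top\{\mathbb E(Jq_jq_j^\top)\}^{-1}\,\mathbb P_n(JYq_j),\tag{7}$$

where $\mathbb P_n$ averages over the split.

### 4.2 Pseudo-outcome regression

Compute $\hat\gamma$ from the first split and $\tilde\alpha$ from the second. In the third, regress

$$\hat F(Z)=m(Z,\hat\gamma)+J\tilde\alpha(X)\{Y-\hat\gamma(X)\}$$

by least squares on an $r$-dimensional space of piecewise polynomials in $C$, defined on a regular grid. Call the fitted function $\hat\psi$. This final step is that of Fisher and Fisher (2023).

We say that an estimator $\hat h$ of $h$ has *accuracy* $(B,V)$, with $V\ge1$, if

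$$\|\mathbb E\hat h-h\|_\infty\le B,\qquad\sup_x\mathbb E[\hat h(x)^2]\le V,\qquad\operatorname{Var}\Big(\int g\hat h\Big)\le\frac Vn\int g^2\ \text{ for all }g.$$

## 5 Main assumptions

The first three assumptions correspond to conditions of Fisher and Fisher (2023).

**Assumption 1 (Regularity).** The density of $X$ lies in $[1/L,L]$. Also, $\Pr(J=1\mid X)\ge1/L$, $|Y|\le1$ and $|m_0|\le L$.

**Assumption 2 (Mean-square continuity).** $\mathbb E[m_1(X,A,g)^2]\le L\|g\|^2$ for every bounded $g$.

It follows that $T$ extends to an operator of norm at most $\sqrt L$, and that $\alpha_0=T^*1$ exists.

**Assumption 3 (Smoothness).** The functions $\gamma_0$, $\alpha_0$ and $\psi$ are $s_\gamma$-, $s_\alpha$- and $s_\psi$-smooth, respectively.

**Assumption 4 (Leakage).** $\operatorname{leak}(T)\le\ell$, where $\ell\in[0,\sqrt L]$ may depend on $n$.

Assumption 4 imposes no restriction when $\ell=\sqrt L$.

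## 6 Main results

We first ask whether a different pseudo-outcome could remove the bias in Eq (5). Fix the law of $(X,A)$ and a pilot function $\gamma$ with $\|\gamma\|_\infty\le1/2$. For $\|g\|_\infty\le1/2$, let $P_g$ be the law in which $Y\in\{-1,1\}$ and $\mathbb E(Y\mid X,A)=\gamma(X)+g(X)$. Let $\psi_g$ be its estimand.

**Theorem 1 (Bias of the best pseudo-outcome).** *Under Assumptions 1 and 2,*

$$\operatorname{leak}(T)\ \le\ \inf_F\ \sup_{\|g\|>0,\ \|g\|_\infty\le1/2}\frac{\|\mathbb E_g[F(Z)\mid C]-\psi_g\|_C}{\|g\|}\ \le\ 2\operatorname{leak}(T).$$

*The infimum is over all integrable $F$, which may depend on $\gamma$ and on the law of $(X,A)$. Moreover, $\operatorname{leak}(T)=0$ if and only if $T=T_{\alpha_0}$.*

Thus a pseudo-outcome without first order bias exists exactly when Eq (1) holds conditionally on $C$. Our next result repairs Eq (2).

**Theorem 2 (Error of the 3-way estimator).** *Suppose that Assumptions 1–4 hold and $r\log(2r)/n\to0$. If $\hat\gamma$ and $\tilde\alpha$ have accuracies $(B_\gamma,V_\gamma)$ and $(B_\alpha,V_\alpha)$, then*

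$$|\hat\psi(\ddot C)-\psi(\ddot C)|\lesssim_{\mathbb P}r^{-s_\psi/d_C}+\sqrt{V_\alpha V_\gamma r/n}+B_\alpha B_\gamma+\ell B_\gamma.$$

*In particular, using Eq (6) with $M=0$ for both nuisances, and $r\asymp n\varepsilon_n^2$, gives*

$$|\hat\psi(\ddot C)-\psi(\ddot C)|\lesssim_{\mathbb P}\varepsilon_n+n^{-(s_\alpha+s_\gamma)/d_X}+\ell n^{-s_\gamma/d_X}.\tag{8}$$

We now determine how much of the last term in Eq (8) can be removed by any method. Call $\eta_n$ an *upper rate* if, for every $m$, some estimator has error $\lesssim_{\mathbb P}\eta_n$ under Assumptions 1–4. Call it a *lower rate* for $m$ if, for some $c_*>0$ and all large $n$,

$$\inf_{\hat\psi}\sup_P\Pr\big\{|\hat\psi(\ddot C)-\psi(\ddot C)|\ge c_*\eta_n\big\}\ge c_*.$$

The infimum is over all estimators, and the supremum is over laws satisfying Assumptions 1–4.

**Theorem 3 (Minimax cost of leakage).** *Suppose that $\ell\ge n^{-s_\alpha/d_X}$ or that $(s_\alpha+s_\gamma)/d_X\ge1/\kappa$. Let*

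$$\Lambda=\max\{1,\ \ell n^{-\beta}/\varepsilon_n\}.$$

1. *If the design is unknown, there are constants $c_1,c_2>0$ such that $\varepsilon_n\Lambda e^{-c_1\sqrt{\log\Lambda}}$ is an upper rate and $\varepsilon_n\Lambda e^{-c_2\sqrt{\log\Lambda}}$ is a lower rate.*
2. *If the design is known, $\varepsilon_n\Lambda^{1/(1+\beta\kappa)}$ is both an upper and a lower rate.*

*The lower rates hold for the functional in Eq (3), even if $\alpha_0$ is known. In part 2 they hold with $X$ uniform.*

Under the theorem's condition, the oracle rate is therefore attainable for all functionals if and only if $\ell\lesssim n^\beta\varepsilon_n$. Knowing the design lowers the cost of exceeding this threshold, but does not move the threshold.

**Corollary 1 (Unrestricted leakage).** *Impose only Assumptions 1–3, and suppose that $\beta<1/\kappa$. For every $s_\alpha$, the worst-case minimax rates for unknown and known designs are, respectively,*

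$$n^{-s_\gamma/d_X}e^{-\Theta(\sqrt{\log n})}\qquad\text{and}\qquad n^{-1/\{1+d_C/(2s_\psi)+d_X/(2s_\gamma)\}}.$$

*The upper rates are attained with $\tilde\alpha=0$. The lower rates hold for $m(Z,g)=g(U)$, even when $U$ and $X$ are known to have the same distribution, so that $\alpha_0=1$.*

The second rate is the CATE rate of Kennedy et al. (2024) with the propensity smoothness set to zero. For illustration, take $d_C=1$, $d_X=10$, $s_\psi=s_\gamma=1$ and a constant representer. Eq (2) would give $n^{-1/3}$. The best possible rate is $n^{-1/10+o(1)}$, or $n^{-2/13}$ if the design is known. To guarantee $n^{-1/3}$, the leakage must be $O(n^{-7/30})$.

The obstruction also arises when $m$ describes a fully specified intervention.

**Corollary 2 (Dose reassignment).** *In Eq (4), let $d_X\ge2$ and let $\pi$ be an infinitely differentiable density supported in $(3/4,1)$. Impose Assumptions 1–3 with $L$ sufficiently large and an unknown design. Then, for some $c_3>0$,*

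$$n^{-s_\gamma/(d_X-1)}e^{-c_3\sqrt{\log n}}$$

*is a lower rate, even when it is known that $\alpha_0(c,w)=\pi(c)$.*

## 7 Discussion

The Riesz representer describes the sensitivity of a population average to the outcome regression. Sensitivities within subgroups can cancel in that average, so a smooth representer need not make subgroup estimands easy to learn. Leakage bounds this hidden dependence, and Theorem 3 gives its worst-case cost.

Several questions remain. Our lower rates concern particular functionals, and we do not claim that every functional with positive leakage is equally hard. When both conditions of Theorem 3 fail, the middle term of Eq (8) dominates, and we do not prove a lower bound for it. We have also left open the sharp constant multiplying $\sqrt{\log\Lambda}$, intermediate design smoothness, and adaptation to unknown smoothness or leakage.

## A Proof of Theorem 1

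We first show that $T$ is close to an operator with a conditional representer.

**Lemma 1 (Local approximation).** *Under Assumptions 1 and 2, there is a function $\alpha_\star$ with $\|\alpha_\star\|<\infty$ and $\|T-T_{\alpha_\star}\|_{\rm op}\le2\operatorname{leak}(T)$. Moreover, for every square-integrable $a$ and bounded $g$,*

$$\|(T-T_a)g\|_C\le\{4\operatorname{leak}(T)+\|a-\alpha_0\|\}\,\|g\|_\infty.\tag{9}$$

*Proof.* Identify each function of $C$ with the operator of multiplication by it. For $\sigma=1_G-1_{G^c}$,

$$T-\sigma T\sigma=2(1_GT1_{G^c}+1_{G^c}T1_G).$$

The two summands act on orthogonal subspaces and have orthogonal ranges. Hence $\|T-\sigma T\sigma\|_{\rm op}\le2\operatorname{leak}(T)$.

Let $\sigma$ take independent fair signs on the dyadic cubes $Q$ of level $i$ in $[0,1]^{d_C}$. The mean of $\sigma T\sigma$ is $T^{(i)}=\sum_Q1_QT1_Q$, so $\|T-T^{(i)}\|_{\rm op}\le2\operatorname{leak}(T)$.

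A bounded sequence of operators between separable Hilbert spaces has a subsequence converging in the weak operator topology. Let $T_\star$ be such a limit. It obeys the same norm bound, and it commutes with $1_Q$ for every dyadic $Q$, because $T^{(i)}$ does so for all large $i$. Put $\alpha_\star=T_\star^*1$. Then

$$\mathbb E[1_QT_\star g]=\mathbb E[T_\star(1_Qg)]=\langle\alpha_\star,1_Qg\rangle.$$

Since dyadic cubes generate the Borel sets, $T_\star=T_{\alpha_\star}$.

Finally, let $N=T-T_\star$. We have $\alpha_0-\alpha_\star=N^*1$, and therefore

$$T-T_a=N-T_{N^*1}+T_{\alpha_0-a}.$$

Eq (9) follows from $\|g\|\le\|g\|_\infty$ and $\|T_hg\|_C\le\|h\|\|g\|_\infty$. ∎

For the upper bound in Theorem 1, take $F=m(Z,\gamma)+J\alpha_\star(X)\{Y-\gamma(X)\}$ and apply Eq (5).

For the lower bound, let $g$ vanish on $\{C\in G\}$. Given $C\in G$, the laws $P_g$ and $P_{-g}$ agree. On $G$, every $F$ thus has the same conditional mean under both laws, whereas $\psi_g-\psi_{-g}=2Tg$. One of the two biases must have norm at least $\|1_GTg\|_C$. Bounded functions are dense, and $\|1_GTg\|_C/\|g\|$ is unchanged by rescaling $g$. Taking suprema gives $\operatorname{leak}(T)$.

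If the leakage is zero, then $N=0$ and $T=T_{\alpha_0}$. The converse follows from the definition of $T_{\alpha_0}$. ∎

## B Proof of Theorem 2

### B.1 Accuracy of the nuisance estimators

**Lemma 2.** *Under Assumptions 1–3, let $h$ be either nuisance and let $s$ be its smoothness. For integers $0\le M\le\sqrt{\log n}$, the estimator in Eq (6) has accuracy*

$$B\lesssim n^{-s/d_X}2^{-sM},\qquad V\lesssim e^{c_4M^2},$$

*for a constant $c_4$. For $k_j\ge n$, the estimator in Eq (7) has $B\lesssim k_j^{-\beta}$ and $V\lesssim k_j/n$.*

*Proof.* Let $w(x)$ be the density of $X$ times $\Pr(J=1\mid X=x)$. Then $0\le1-w/L\le\theta$, where $\theta=1-L^{-3}$. Choose $p$ so that $\theta^p\le2^{-d_X-s-1}$.

*Bias.* Let $\Pi_j$ be the Lebesgue projection onto the span of $q_j$. Let $|g|_j$ be the largest root mean square of $g$ over the cubes of level $j$. We use four standard facts:

- $|\Pi_jg|_j\le|g|_j$.
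- $|g|_j\le2^{d_X/2}|g|_{j-1}$.
- $\|g\|_\infty\lesssim|g|_j$ for $g$ in the span of $q_j$.
- $\|\Pi_jh-h\|_\infty\lesssim2^{-js}$.

The spaces are nested, so taking expectations in Eq (6) shows that the bias $e=\mathbb E\hat h-h$ is updated to

$$e'=\Pi_j\{(1-w/L)e\}+(\Pi_jh-h).$$

Hence $|e'|_j\le\theta|e|_j+O(2^{-js})$. If $E_j$ is the value of $|e|_j$ after level $j$, then

$$E_j\le2^{-s-1}E_{j-1}+O(2^{-js}).$$

As $E_0\lesssim1$, induction gives $E_j\lesssim2^{-js}$. The same bound holds for intermediate iterates. The last two facts turn it into $\|e\|_\infty\lesssim2^{-js}$. This proves the bound on $B$, and shows that $\mathbb E\hat h$ stays bounded throughout.

*Variance.* Let $v=\sup\{\operatorname{Var}(\int g\hat h):\int g^2\le1\}$. Since $|q_j(x)|^2\lesssim k_j$, at level $j$ we have

$$\sup_x\mathbb E[\hat h(x)^2]\lesssim1+k_jv.\tag{10}$$

Given earlier batches, the mean of the new coefficient vector is an affine function of the old one. Its linear part, $I-\int q_jq_j^\top w/L$, has norm at most $\theta$. For $g$ in the span of $q_j$ with $\int g^2\le1$, Assumptions 1 and 2 and Eq (10) give

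$$\mathbb E\big[\{\nu(Z,g)-Jg(X)\hat h(X)\}^2\big]\lesssim1+k_jv.$$

By the law of total variance, an update with batch size $n_j$ satisfies

$$v'\le\theta^2v+c_5(1+k_jv)/n_j,\tag{11}$$

where $c_5$ does not depend on the batch sizes.

Choose $\Gamma\ge c_5/(\theta-\theta^2)$. For $j\le j_0$, Eq (11) gives $v'\le\theta v+O(1/k_j)$. The values after successive levels therefore satisfy $v_j\le2^{-d_X-1}v_{j-1}+O(1/k_j)$. Induction gives $v_{j_0}\lesssim1/k_{j_0}\asymp1/n$.

Each of the remaining $pM$ updates multiplies $1+nv$ by at most $O(M2^{d_XM})$. Together with Eq (10), this proves the bound on $V$.

*Known design.* The mean of Eq (7) is the $w$-weighted projection of $\gamma_0$. Since $w$ is bounded above and below, its uniform error is $O(k_j^{-\beta})$. The coefficient covariance has norm $O(1/n)$, so Eq (10) gives $V\lesssim k_j/n$. ∎

### B.2 Error of the final regression

Least squares does not depend on the choice of basis. We may therefore take its basis $b$ to satisfy $\mathbb E(bb^\top)=I$, in which case $|b(c)|^2\lesssim r$. Put $\vartheta=\mathbb E(b\psi)$, so that $\|\psi-b^\top\vartheta\|_C\lesssim r^{-s_\psi/d_C}$.

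Let $\mathbb P_n$ average over the third split. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives, for a constant $c_6>0$,

$$\Pr\{\lambda_{\min}(\mathbb P_nbb^\top)<1/2\}\le re^{-c_6n/r}\to0.$$

Outside this event, $\|\hat\psi-b^\top\vartheta\|_C\le2|H|$, where $H=\mathbb P_n[b(\hat F-b^\top\vartheta)]$.

Independence of the splits and Assumption 2 give $\mathbb E\hat F^2\lesssim V_\alpha V_\gamma$. Thus

$$\mathbb E\big|H-\mathbb E(H\mid\hat\gamma,\tilde\alpha)\big|^2\lesssim V_\alpha V_\gamma r/n.$$

Write $\bar\gamma=\mathbb E\hat\gamma$, $\bar\alpha=\mathbb E\tilde\alpha$ and $e=\bar\gamma-\gamma_0$. By Eq (5), coordinate $i$ of $\mathbb E(H\mid\hat\gamma,\tilde\alpha)$ equals

$$\mathbb E[b_i(T-T_{\bar\alpha})e]+\langle T^*b_i-b_i\tilde\alpha,\ \hat\gamma-\bar\gamma\rangle-\langle b_ie,\ \tilde\alpha-\bar\alpha\rangle.$$

By Bessel's inequality and Eq (9), the vector of first terms has length at most $(4\ell+B_\alpha)B_\gamma$.

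Conditioning on $\tilde\alpha$ shows that the second term has mean square

$$\lesssim(V_\gamma/n)\,\mathbb E\|T^*b_i-b_i\tilde\alpha\|^2\lesssim V_\alpha V_\gamma/n.$$

The third has mean square $\lesssim V_\alpha\|e\|_\infty^2/n\lesssim V_\alpha V_\gamma/n$.

Summing over $i$ and applying Markov's inequality gives the claimed bound for $\|\hat\psi-\psi\|_C$. A second application, conditional on the data, gives it at $\ddot C$. Eq (8) then follows from Lemma 2. ∎

## C Proof of Theorem 3

Section C.1 proves the upper rates. Section C.2 gives a testing bound, Section C.3 constructs the laws to which it is applied, and Section C.4 chooses their parameters. Throughout, $n$ is large enough that $\Lambda\le1/\varepsilon_n$.

### C.1 Upper rates

Estimate $\alpha_0$ by Eq (6) with $M=0$. When $V_\gamma\lesssim n$, take $r\asymp(n/V_\gamma)^{d_C/(2s_\psi+d_C)}$. Either hypothesis of the theorem implies $(\ell+n^{-s_\alpha/d_X})n^{-\beta}\le2\varepsilon_n\Lambda$. Theorem 2 then gives

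$$|\hat\psi(\ddot C)-\psi(\ddot C)|\lesssim_{\mathbb P}\varepsilon_n\{V_\gamma^{1/\kappa}+\Lambda n^\beta B_\gamma\}.\tag{12}$$

For part 1, estimate $\gamma_0$ by Eq (6) with $M=\lfloor c_7\sqrt{\log\Lambda}\rfloor$, where $c_7=\min(1,c_4^{-1/2})$. Lemma 2 gives $V_\gamma\lesssim\Lambda$ and $n^\beta B_\gamma\lesssim2^{-s_\gamma M}$. Since $\kappa>2$, Eq (12) yields the stated rate.

For part 2, use Eq (7) with $k_j\ge n$ and $k_j/n\asymp\Lambda^{\kappa/(1+\beta\kappa)}$. Both terms in braces are then $\lesssim\Lambda^{1/(1+\beta\kappa)}$.

### C.2 A testing bound

Let $P_\circ$ be a law, and partition its sample space into sets $\mathcal Z_1,\dots,\mathcal Z_K$ of probability $1/K$. For each $j$, let $a_{1j},a_{2j},a_{3j}$ be functions that vanish outside $\mathcal Z_j$, have mean zero, and are mutually orthogonal under $P_\circ$. Suppose also that

$$|a_{1j}|\le1,\qquad|a_{2j}|\le e_\alpha\le\tfrac14,\qquad|a_{3j}|\le e_\gamma\le\tfrac14,\qquad a_{2j}a_{3j}=0.$$

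For $|t_j|\le1/2$ and signs $u_j,v_j$, define a law $P$ by

$$\frac{dP}{dP_\circ}=1+\sum_{j=1}^K(t_ja_{1j}+u_ja_{2j}+v_ja_{3j}).\tag{13}$$

This ratio is at least $1/4$.

Divide the indices into $R$ groups of equal size, and let $l(j)$ be the group containing $j$. We put a prior on $P$ as follows. Draw independent fair signs $\omega_1,\dots,\omega_R$. Given these, draw the triples $(\Theta_j,u_j,v_j)$ independently, with density

$$1+\omega_{l(j)}u_jv_j\cos(M\Theta_j)$$

relative to the uniform law on $[0,2\pi]\times\{-1,1\}^2$. Set $t_j=-\rho\cos\Theta_j$. For a known design we take $\rho=M=0$. Otherwise we take $\rho=1/2$ and an integer $M\ge1$.

Let $\xi_l$ be the average of $u_jv_j/(1+t_j)$ over group $l$. From the Fourier series

$$\frac1{1-\frac12\cos\Theta}=\frac2{\sqrt3}\Big\{1+2\sum_{i\ge1}(2-\sqrt3)^i\cos(i\Theta)\Big\},$$

we obtain $\mathbb E(\xi_l\mid\omega)=\omega_l\mu$. Here $\mu=1$ for the first prior and $\mu=(2/\sqrt3)(2-\sqrt3)^M$ for the second. In both cases $4^{-M}\le\mu\le1$.

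Let $\mathcal E$ be the event that $|\xi_l-\omega_l\mu|\le\mu/2$ for every $l$. Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le2R\exp\{-K\mu^2/(32R)\}.\tag{14}$$

**Lemma 3.** *Suppose that $K\ge24n\lambda$ for some $\lambda\ge1$. The total variation distance between the laws of the $3n$ observations given $\omega_l=1$ and given $\omega_l=-1$ is at most an absolute constant times*

$$e_\alpha e_\gamma\sqrt{\frac n{R\lambda^{M+1}}}+\frac1n.$$

*Proof.* Replace the sample by a Poisson process with intensity $6nP$. It contains fewer than $3n$ points with probability at most $1/n$, so it suffices to compare the Poisson experiments. Given $\omega$, the restrictions of the process to the sets $\mathcal Z_j$ are independent. Only the $K/R$ sets in group $l$ are affected by $\omega_l$.

Fix one such set and drop the index $j$. Let $N$ count its points. Because the $a_i$ have mean zero, the likelihood ratio against intensity $6nP_\circ$ is

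$$\mathcal L=\prod_{i=1}^N\{1+ta_1(Z_i)+ua_2(Z_i)+va_3(Z_i)\}\ge4^{-N}.$$

Let $Q$ and $D$ be the averages of $\mathcal L$ and $uv\cos(M\Theta)\mathcal L$ over a uniform triple $(\Theta,u,v)$. The two mixtures have likelihood ratios $Q\pm D$. Their squared Hellinger distance is at most

$$2\,\mathbb E_\circ(D^2/Q)\le2\,\mathbb E_\circ(4^ND^2).$$

Put $w_i=24n\,\mathbb E_\circ a_i^2$. For two parameter triples, the Poisson product formula and orthogonality give

$$\mathbb E_\circ(4^N\mathcal L\mathcal L')=e^{18n/K}\exp(w_1tt'+w_2uu'+w_3vv').$$

Averaging over both triples yields

$$\mathbb E_\circ(4^ND^2)=e^{18n/K}\sinh(w_2)\sinh(w_3)\sum_{i\ge0}\frac{w_1^i}{i!}\big\{\mathbb E[t^i\cos(M\Theta)]\big\}^2.$$

The terms with $i<M$ vanish, since $t^i$ is a trigonometric polynomial of degree at most $i$.

Let $w=24n/K\le1/\lambda$. Then $w_1\le w$, $w_2\le e_\alpha^2w$ and $w_3\le e_\gamma^2w$. The last display is therefore $\lesssim e_\alpha^2e_\gamma^2w^{M+2}$.

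Squared Hellinger distance is subadditive over independent components. Summing over the $K/R$ sets gives a bound of order $e_\alpha^2e_\gamma^2n/(R\lambda^{M+1})$. Its square root bounds the total variation distance. ∎

### C.3 The least favorable laws

Call the parts of a unit cube with first coordinate below and above $1/2$ its left and right halves. Tile the left half of $[0,1]^{d_C}$ with $R$ dyadic cubes $G_l$ of side $\delta_C$. Tile the right half of $[0,1]^{d_X}$ with $K$ pairs of dyadic cubes $D_j,D_j'$ of side $\delta_X$. Both $R$ and $K$ are powers of two, so $R$ divides $K$ whenever $R\le K$.

Fix infinitely differentiable functions $\zeta$ and $\phi$, compactly supported in the open unit cubes of dimensions $d_C$ and $d_X$. Choose each to be bounded by one in absolute value, to integrate to zero, and to equal one on an open set. Let $\zeta_l$ and $\phi_j$ be their translates and dilates on $G_l$ and $D_j$. Put $\chi_j=1_{D_j}-1_{D_j'}$.

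Under $P_\circ$, let $A_0=0$ and let $X$ be uniform. If $X$ is in the right half, draw $U$ uniformly from the left half. If $C\in G_l$, draw $U$ uniformly from the union of the pairs in group $l$. Let $S$ and $Y$ be fair signs, independent of each other and of $(X,U)$. Define

$$a_{1j}=\chi_j(X)+\chi_j(U),\qquad a_{2j}=e_\alpha S\zeta_{l(j)}(C)\phi_j(U),\qquad a_{3j}=e_\gamma Y\phi_j(X).$$

Exactly one of $X$ and $U$ lies in the right half. Hence the sets $\mathcal Z_j=\{X\text{ or }U\in D_j\cup D_j'\}$ form a partition with equal probabilities. Since $\int\chi_j=\int\phi_j=0$, the conditions of Section C.2 hold.

Integrating Eq (13) gives the following properties of $P$.

1. Both $X$ and $U$ have density $1+\sum_jt_j\chi_j\in[1/2,3/2]$. Thus Assumptions 1 and 2 hold. If $\rho=0$, then $X$ is uniform.
2. Because $\int\zeta_l=0$, the sign $S$ is fair and independent of $U$. Thus $\alpha_0=0$.
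3. We have $|\mathbb E(S\mid X,U)|\le2e_\alpha$, so $\operatorname{leak}(T)\le\|T\|_{\rm op}\le2e_\alpha$.
4. The regression and the estimand are

$$\gamma_0=e_\gamma\sum_j\frac{v_j\phi_j}{1+t_j},\qquad\psi=\frac{e_\alpha e_\gamma}2\Big(\int\phi^2\Big)\sum_l\xi_l\zeta_l.\tag{15}$$

For the formula for $\psi$, note that given $C\in G_l$, the $P_\circ$-density of $U$ is $R/(2K\delta_X^{d_X})$ on its support. Only the terms $a_{2j}$ contribute to the conditional mean of $S\gamma_0(U)$.

The bumps have disjoint supports. Consequently $\gamma_0$ has Hölder norm $\lesssim e_\gamma\delta_X^{-s_\gamma}$. On $\mathcal E$, the estimand $\psi$ has Hölder norm $\lesssim e_\alpha e_\gamma\mu\,\delta_C^{-s_\psi}$.

### C.4 Choosing the parameters

Suppose that $M\le1+\sqrt{\log n}$ and $\lambda\ge1$. We claim that $\eta$ is a lower rate whenever

$$\varepsilon_n\le\eta\le\min\big\{\ell\mu(n\lambda)^{-\beta},\ \varepsilon_n(\mu^2\lambda^{M+1})^{1/\kappa}\big\}.\tag{16}$$

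For a small constant $c_0>0$, choose

$$\delta_C\asymp\eta^{1/s_\psi},\qquad24n\lambda\le K\lesssim n\lambda,\qquad e_\alpha=\frac{\min(\ell,1)}4,\qquad e_\gamma=\frac{c_0\eta}{\ell\mu}.$$

Then $R\lesssim n\varepsilon_n^2$, so $K/R\gtrsim n^{2/\kappa}$. Since $\mu=n^{-o(1)}$, Eq (14) gives $\Pr(\mathcal E)\to1$.

By Eq (16), both Hölder norms above are $O(c_0)$. Hence $P$ satisfies Assumptions 1–4 on $\mathcal E$. Also,

$$\frac{ne_\alpha^2e_\gamma^2}{R\lambda^{M+1}}\lesssim\frac{c_0^2(\eta/\varepsilon_n)^\kappa}{\mu^2\lambda^{M+1}}\le c_0^2.$$

For small $c_0$, Lemma 3 shows that every test of $\omega_l$ errs with probability at least $1/4$ under the prior.

We finish as in Assouad's lemma (Tsybakov, 2009). If $\zeta_l(c)=1$, then Eq (15) gives $\omega_l\psi(c)\gtrsim c_0\eta$ on $\mathcal E$. The sign of $\hat\psi(c)$ is a test of $\omega_l$. Thus, with probability at least $1/4-o(1)$, the event $\mathcal E$ occurs and the error at $c$ is $\gtrsim c_0\eta$. These profiles $c$ have a fixed positive probability, because $C$ has density one on the left half. Averaging over them, and bounding the prior average by the supremum, proves the claim.

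The oracle rate $\varepsilon_n$ is always a lower rate. To see this, take $X$ uniform, $S=0$ and $Y$ an independent fair sign. Let $A_0$ be a sign with conditional mean $c_0\varepsilon_n\sum_l\omega_l\zeta_l(C)$, where $\delta_C\asymp\varepsilon_n^{1/s_\psi}$. Then $T=0$ and $\alpha_0=0$. Changing one $\omega_l$ gives squared Hellinger distance $\lesssim c_0^2n\varepsilon_n^2/R\lesssim c_0^2$, and the preceding argument applies. We may therefore assume $\Lambda>1$.

*Known design.* Take $\rho=M=0$ and $\lambda=\Lambda^{\kappa/(1+\beta\kappa)}$. Both terms in the minimum in Eq (16) equal $\varepsilon_n\Lambda^{1/(1+\beta\kappa)}$.

*Unknown design.* Take $\rho=1/2$, $M=\lceil\sqrt{\log\Lambda}\rceil$ and $\lambda=16e^{\kappa M}$. Then $\mu^2\lambda^{M+1}\ge e^{\kappa M^2}\ge\Lambda^\kappa$. The minimum in Eq (16) is therefore

$$\varepsilon_n\Lambda\mu\lambda^{-\beta}\gtrsim\varepsilon_n\Lambda\exp\{-(\log4+\beta\kappa)\sqrt{\log\Lambda}\}.$$

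If this minimum is at least $\varepsilon_n$, the claim applies. Otherwise the oracle lower rate is stronger. ∎

## D Proofs of the corollaries

*Proof of Corollary 1.* Set $\ell=\sqrt L$, so that $\Lambda\asymp n^{1/\kappa-\beta}$. Substitution in Theorem 3 gives the two rates. The choice $\tilde\alpha=0$ has accuracy $(L,1)$, so Eq (12) still holds with it.

For $m(Z,g)=g(U)$, repeat Section C.3 with $S=1$ under $P_\circ$. The conditions of Section C.2, property 1 and Eq (15) are unchanged, because $\int\phi=\int\zeta=0$. Now $\alpha_0=1$, since $U$ and $X$ have the same law, and Assumption 4 is automatic. As $\Lambda$ grows polynomially, both minima in Section C.4 exceed $\varepsilon_n$ for large $n$. The separate oracle construction is therefore not needed. ∎

*Proof of Corollary 2.* Take $R=1$ and $G_1=(0,1/2)$. Let the $K$ pairs $D_j,D_j'$ tile the space $[0,1]^{d_X-1}$ of $W$, with $\phi$ now defined in that dimension. Fix an infinitely differentiable $\tau:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and equals one on $[3/4,1]$.

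Under $P_\circ$, let $X$ be uniform and let $Y$ be an independent fair sign. The conditions of Section C.2 hold with $\mathcal Z_j=\{W\in D_j\cup D_j'\}$ and

$$a_{1j}=\chi_j(W),\qquad a_{2j}=e_\alpha\zeta_1(C)\phi_j(W),\qquad a_{3j}=e_\gamma Y\tau(C)\phi_j(W).$$

Under $P$, the dose $C$ is uniform, and the joint density $f(c,w)$ lies in $[1/4,7/4]$. The density of $W$ is $f_W=1+\sum_jt_j\chi_j$, which equals $f(c,\cdot)$ whenever $c>1/2$. Hence

$$\alpha_0(c,w)=\frac{\pi(c)f_W(w)}{f(c,w)}=\pi(c),\qquad\gamma_0(c,w)=e_\gamma\tau(c)\sum_j\frac{v_j\phi_j(w)}{1+t_j}.$$

The estimand $\psi$ is again given by Eq (15). For large $L$, Assumption 2 follows from Jensen's inequality, and $\pi$ is $s_\alpha$-smooth.

Choose $\rho=1/2$, $M=\lceil\sqrt{\log n}\rceil$, $\lambda=e^M$ and $24n\lambda\le K\lesssim n\lambda$. Put $e_\alpha=1/4$ and $e_\gamma=c_0K^{-s_\gamma/(d_X-1)}$. Assumption 3 holds for small $c_0$. Since $\lambda^M\ge n$, the bound in Lemma 3 tends to zero, as does Eq (14). The testing argument of Section C.4 gives the lower rate

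$$e_\gamma\mu\gtrsim n^{-s_\gamma/(d_X-1)}e^{-c_3\sqrt{\log n}}.\qquad∎$$
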